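\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}^n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ub}{\overline{u}}

\begin{document}
\title{\bf Approximate solutions in multiobjective interval-valued optimization:
Elementary proofs of existence and KKT conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent{\bf Abstract}.
This paper gives short proofs of the variational principle and the existence theorems of Zhang, Liu and Huang for multiobjective interval-valued optimization under the center-width order. Each existence theorem follows from one exact or approximate minimization involving the width of a single objective. The variational principle follows from one recursive inequality, which is first summed and then passed to the limit. No form of Ekeland's principle and no ordering or fixed point theorem is assumed. We also recover their necessary KKT conditions, including those for games, from one separation argument, without normal cones or subdifferential calculus. All these results are obtained at full strength, and several under weaker hypotheses.

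\medskip
\noindent{\bf Keywords:} Interval-valued function; approximate solution; Ekeland's variational principle; KKT condition

\noindent{\bf 2020 Mathematics Subject Classification:} 90C29; 90C46; 49J52

\noindent\hrulefill

\section{Introduction}\label{sec1}

A multiobjective optimization problem need not have a minimal solution, but it often has approximate ones. Loridan \cite{Loridan} studied such solutions by means of Ekeland's variational principle \cite{Ek74} (for short, EVP). Vector versions of EVP have since become the usual way to produce them (see \cite{Araya,Qiu}).

When the data are uncertain, the objectives can be taken to be interval-valued and compared through the lower-upper or the center-width order of Ishibuchi and Tanaka \cite{IT}. For the lower-upper order, Tuyen \cite{Tuyen} obtained approximate solutions from a descent argument and the vector EVP of \cite{Araya}; Hung et al. \cite{Hung} gave KKT conditions for approximate quasi Pareto solutions; Quan et al. \cite{Quan} applied the scalar EVP to a penalized sum of all the endpoint functions. Zhang and Huang \cite{ZH} derived an interval-valued EVP from the Dancs--Heged\"us--Medvegyev theorem \cite{DHM}.

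Recently, Zhang, Liu and Huang \cite{ZLH} treated the multiobjective interval-valued optimization problem (for short, MIOP) under the center-width order. Their main result is the existence of weak $\varepsilon$-minimal and weak $\varepsilon$-quasi-minimal solutions \cite[Theorems 3.1 and 3.2]{ZLH}, together with the multiobjective interval-valued EVP on which the second statement rests \cite[Propositions 3.1 and 3.2]{ZLH}. Their proof starts with an infinite descent, continues by checking the hypotheses of the theorem of \cite{DHM} for a set-valued map, and leaves the construction of the Ekeland point to that theorem. Their necessary optimality conditions use, in addition, the scalar EVP, exact penalization, the sum and maximum rules for generalized gradients, and two estimates for normal cones.

The purpose of this paper is to remove these tools. Our contributions are the following: (i) each existence theorem is proved in a few lines, independently of the other and of any variational principle; (ii) the multiobjective interval-valued EVP is proved directly from completeness, in a form containing both versions in \cite{ZLH}; (iii) the necessary KKT conditions of \cite{ZLH} are reduced to separating the origin from a compact convex set; (iv) the sequential approximate KKT condition of \cite{ZLH} is shown to be an immediate consequence of the exact one. What we offer is the simplification. The earlier ideas that it uses are credited in Remarks \ref{re3.2}, \ref{re3.3} and \ref{re4.1}. The sufficient conditions in \cite[Theorems 3.3, 4.3 and 5.3]{ZLH} are already direct verifications, and we do not revisit them.

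Section \ref{sec2} fixes the notation. Section \ref{sec3} proves the existence theorems and the variational principle. Section \ref{sec4} deals with KKT conditions, and Section \ref{sec5} transfers them to games. Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

We equip $\R^n$ with the Euclidean norm and write $\B$ for its closed unit ball. For vectors $a$ and $b$, the relations $a\le b$ and $a<b$ are meant to hold in every coordinate. The symbol $\one$ denotes the vector $(1,\dots,1)$ of the appropriate size.

Denote by $\mathcal I$ the family of nonempty compact intervals of $\R$, added endpoint by endpoint. An interval $Q=[\underline q,\overline q]$ has center $q^c=(\underline q+\overline q)/2$ and width $q^w=(\overline q-\underline q)/2$, and both are additive in $Q$. As in \cite{IT,ZLH}, $Q\prec_{CW}R$ means that $q^c<r^c$ and $q^w<r^w$. An interval-valued function is $\preccurlyeq_{CW}$-lsc (resp., locally Lipschitz) when its center and width are lower semicontinuous (resp., locally Lipschitz).

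Let $(X,d)$ be a nonempty metric space, $K:=\{1,\dots,m\}$ and $F=(F_1,\dots,F_m)$ with $F_k:X\to\mathcal I$.

\begin{definition}(\cite{ZLH})\label{de2.1}
Let $\varepsilon\in\R^m_+$. A point $z\in X$ is
\begin{itemize}
\item[(i)] weak $\varepsilon$-minimal, written $z\in M(F,X,\varepsilon)$, if no $u\in X$ satisfies
\[F_k(u)+[0,\varepsilon_k]\prec_{CW}F_k(z),\quad\forall k\in K;\]
\item[(ii)] weak $\varepsilon$-quasi-minimal, written $z\in QM(F,X,\varepsilon)$, if no $u\in X$ satisfies
\[F_k(u)+[0,\varepsilon_kd(u,z)]\prec_{CW}F_k(z),\quad\forall k\in K.\]
\end{itemize}
For $\varepsilon=0$ both notions are called weak minimality. The local notions are obtained by restricting $u$ to a neighbourhood of $z$.
\end{definition}

The problem MIOP is the case
\[
X=S:=\{u\in\R^n:g_j(u)\le0,\ \forall j\in J\},\qquad J:=\{1,\dots,p\},
\]
where $F_k:\R^n\to\mathcal I$ and $g_j:\R^n\to\R$. We always assume that $S\ne\emptyset$.

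Put
\[
\ell_k:=2F_k^w\ge0,\qquad f:=(2F_1^c,\dots,2F_m^c,\ell_1,\dots,\ell_m):X\to\R^{2m}.
\]
The center and the width of $[0,t]$ both equal $t/2$. Hence, for $\varepsilon\in\R^m_+$,
\begin{equation}\label{eq2.1}
F_k(u)+[0,\varepsilon_k]\prec_{CW}F_k(z),\ \forall k\in K
\quad\Longleftrightarrow\quad f(u)+(\varepsilon,\varepsilon)<f(z).
\end{equation}
To rule out this relation, it is enough to rule it out in one coordinate $\ell_k$.

The remaining notions are not needed in Section \ref{sec3}. For a locally Lipschitz function $\psi:\R^n\to\R$, Clarke's directional derivative and generalized gradient are
\[
\psi^0(z;w):=\limsup_{u\to z,\ t\to0^+}\frac{\psi(u+tw)-\psi(u)}{t},\qquad
\partial^0\psi(z):=\{\xi:\langle\xi,w\rangle\le\psi^0(z;w),\ \forall w\in\R^n\}.
\]
We use only one fact about them \cite[Proposition 2.1.2]{Clarke}: the set $\partial^0\psi(z)$ is nonempty, compact and convex, and
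\begin{equation}\label{eq2.2}
\psi^0(z;w)=\max\{\langle\xi,w\rangle:\xi\in\partial^0\psi(z)\}.
\end{equation}
Following \cite{ZLH}, for a locally Lipschitz $F_k$ we let $\partial^0F_k(z)$ be the convex hull of $\partial^0F_k^c(z)\cup\partial^0F_k^w(z)$. This set is also compact.

\section{Existence theorems}\label{sec3}

We begin with weak $\varepsilon$-minimal solutions. The following statement is \cite[Theorem 3.1]{ZLH}.

\begin{theorem}\label{th3.1}
The set $M(F,S,\varepsilon)$ is nonempty for every $\varepsilon\in\R^m_+\setminus\{0\}$.
\end{theorem}
\begin{proof}
Take $k$ with $\varepsilon_k>0$. Since $\ell_k\ge0$, some $\ub\in S$ satisfies $\ell_k(\ub)\le\inf_S\ell_k+\varepsilon_k$. By \eqref{eq2.1}, $\ub\in M(F,S,\varepsilon)$.
\end{proof}

We turn to the multiobjective interval-valued EVP.

\begin{proposition}\label{p3.1}
Let $(X,d)$ be complete and let $F_k:X\to\mathcal I$ be $\preccurlyeq_{CW}$-lsc for all $k\in K$. Let $\epsilon,\delta>0$ and $x_0\in M(F,X,\epsilon\one)$. Then there is $\ub\in X$ such that
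\begin{itemize}
\item[(a)] $\ub\in M(F,X,\epsilon\one)$;
\item[(b)] $d(\ub,x_0)\le\delta$;
\item[(c)] $\ub\in QM(F,X,\frac{\epsilon}{\delta}\one)$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $r:=\epsilon/\delta$ and
\[
Y:=\{y\in X:f(y)+r\,d(y,x_0)\one\le f(x_0)\}.
\]
This set contains $x_0$ and is closed by lower semicontinuity. By \eqref{eq2.1}, no $u\in X$ satisfies $f(u)+\epsilon\one<f(x_0)$. Thus every $y\in Y$ has property (a), because $f(y)\le f(x_0)$. It also has property (b), because $d(y,x_0)>\delta$ would give $f(y)+\epsilon\one<f(x_0)$.

Since $\ell_1\ge0$, for $i=0,1,\dots$ we can choose $x_{i+1}\in Y$ minimizing $\ell_1+r\,d(\cdot,x_i)$ on $Y$ to within $2^{-i}$:
\begin{equation}\label{eq3.1}
\ell_1(x_{i+1})+r\,d(x_{i+1},x_i)\le\ell_1(u)+r\,d(u,x_i)+2^{-i},\quad\forall u\in Y.
\end{equation}
Taking $u=x_i$ and summing over $i$ gives $r\sum_i d(x_{i+1},x_i)\le\ell_1(x_0)+2$. So $\{x_i\}$ converges to some $\ub\in Y$. As $\ell_1$ is lower semicontinuous, letting $i\to\infty$ in \eqref{eq3.1} gives
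\begin{equation}\label{eq3.2}
\ell_1(\ub)\le\ell_1(u)+r\,d(u,\ub),\quad\forall u\in Y.
\end{equation}

If (c) fails, then $f(u)+r\,d(u,\ub)\one<f(\ub)$ for some $u\in X$. By the triangle inequality,
\[
f(u)+r\,d(u,x_0)\one<f(\ub)+r\,d(\ub,x_0)\one\le f(x_0).
\]
Hence $u\in Y$, while $\ell_1(u)+r\,d(u,\ub)<\ell_1(\ub)$. This contradicts \eqref{eq3.2}.
\end{proof}

For a Banach space $X$ and $\delta=\sqrt\epsilon$, Proposition \ref{p3.1} is \cite[Proposition 3.2]{ZLH}, whose case $m=1$ is \cite[Corollary 3.1]{ZLH}. The version for sums, \cite[Proposition 3.1]{ZLH}, is also a special case.

\begin{corollary}\label{co3.1}
Let $X$ and $F$ be as in Proposition \ref{p3.1}, and let $\varepsilon\in\R^m_+\setminus\{0\}$. Put $H:=\sum_kF_k$, $\epsilon:=\sum_k\varepsilon_k$ and $r:=\sum_k\sqrt{\varepsilon_k}$. Suppose that $x_0\in X$ satisfies $H(u)+[0,\epsilon]\not\prec_{CW}H(x_0)$ for all $u\in X$. Then there is $\ub\in X$ such that $d(\ub,x_0)\le\epsilon/r$ and
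\[
H(u)+[0,\epsilon]\not\prec_{CW}H(\ub),\qquad
H(u)+[0,r\,d(u,\ub)]\not\prec_{CW}H(\ub),\qquad\forall u\in X.
\]
\end{corollary}
\begin{proof}
Apply Proposition \ref{p3.1} to the single $\preccurlyeq_{CW}$-lsc objective $H$, with $\delta=\epsilon/r$.
\end{proof}

\begin{remark}\label{re3.1}
If $X$ is a closed subset of $\R^n$, the sequence $\{x_i\}$ is unnecessary. Indeed, $Y$ is then compact by (b), and any minimizer of $\ell_1$ on $Y$ satisfies \eqref{eq3.2}. In general, Proposition \ref{p3.1} contains the scalar EVP in its non-strict form: take $m=1$ and $F_1=[0,\psi]$, where $\psi\ge0$ is lower semicontinuous.
\end{remark}

\begin{remark}\label{re3.2}
The set $Y$ is the customary localization in proofs of EVP. It appears in \cite{ZLH}, as does the observation that widths are automatically bounded below. Steering a vector problem by one monotone scalar function is also a known device (see \cite{Qiu}).

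The difference lies in the construction of $\ub$. The usual constructions \cite{DHM,Ek79} select points from a decreasing sequence of sets and show that these sets shrink to a point. In \eqref{eq3.1} the set of competitors never changes, so the desired inequality is simply the limit of the defining one. This recursion is a proximal iteration with summable errors in the spirit of Rockafellar \cite{Rock}, with the distance in place of its square. See \cite{DV} for a link between exact proximal points and EVP. We claim no priority for this scalar step taken by itself.
\end{remark}

The existence of weak $\varepsilon$-quasi-minimal solutions of MIOP needs none of the preceding results.

\begin{theorem}\label{th3.2}
Let $S$ be closed and $\varepsilon\in\R^m_+$. Suppose that, for some $k\in K$, $\varepsilon_k>0$ and $F_k^w$ is lower semicontinuous. Then $QM(F,S,\varepsilon)\ne\emptyset$.
\end{theorem}
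\begin{proof}
The function $\ell_k+\varepsilon_k\|\cdot\|$ is lower semicontinuous, and it is coercive because $\ell_k\ge0$. So it attains its minimum over $S$ at some $\ub$. For all $u\in S$,
\[
\ell_k(\ub)\le\ell_k(u)+\varepsilon_k(\|u\|-\|\ub\|)\le\ell_k(u)+\varepsilon_k\|u-\ub\|.
\]
By \eqref{eq2.1}, $\ub\in QM(F,S,\varepsilon)$.
\end{proof}

\begin{remark}\label{re3.3}
\begin{itemize}
\item[(i)] The set $S$ is closed when the $g_j$ are lower semicontinuous. Thus Theorem \ref{th3.2}, applied to $(\sqrt{\varepsilon_1},\dots,\sqrt{\varepsilon_m})$, gives \cite[Theorem 3.2]{ZLH}. It requires semicontinuity of one width instead of all $2m$ centers and widths.
\item[(ii)] Minimizing a coercive perturbation is the idea of Hiriart-Urruty's proof of the scalar EVP in $\R^n$ \cite{HU}.
\item[(iii)] A point of $M(F,S,\varepsilon)$ stays weak $\varepsilon$-minimal on every subset of $S$ that contains it. Hence \cite[Theorem 3.4]{ZLH}, which asks for such a point on a ball of $S$, follows from Theorem \ref{th3.1} with no semicontinuity assumption.
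\end{itemize}
\end{remark}

\section{KKT optimality conditions}\label{sec4}

In this section all $F_k$ and $g_j$ are locally Lipschitz on $\R^n$. For $z\in S$, put $I(z):=\{j\in J:g_j(z)=0\}$ and $\overline B(z,\delta):=\{u\in S:\|u-z\|\le\delta\}$. By \emph{multipliers at} $z$ we mean a pair $(\lambda,\mu)\in\R^m_+\times\R^p_+$ with $\sum_k\lambda_k=1$ and $\mu_jg_j(z)=0$ for all $j\in J$.

\begin{definition}(see \cite{ZLH})
The basic constraint qualification (for short, BCQ) at $z\in S$ is the condition that $0\in\sum_{j\in I(z)}\mu_j\partial^0g_j(z)$ with all $\mu_j\ge0$ forces $\mu_j=0$ for all $j\in I(z)$. We allow $I(z)=\emptyset$, in which case BCQ holds trivially.
\end{definition}

We first prove one multiplier rule for both minimal and quasi-minimal solutions.

\begin{theorem}\label{th4.1}
Let $\varepsilon\in\R^m_+$, and let $\ub$ be a locally weak $\varepsilon$-quasi-minimal solution of MIOP at which BCQ holds. Then there are multipliers $(\lambda,\mu)$ at $\ub$ such that
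\begin{equation}\label{eq4.1}
0\in\sum_{k\in K}\lambda_k\Big(\partial^0F_k(\ub)+\frac{\varepsilon_k}{2}\B\Big)+\sum_{j\in I(\ub)}\mu_j\partial^0g_j(\ub).
\end{equation}
\end{theorem}
\begin{proof}
Consider the compact convex sets $\partial^0F_k(\ub)+\frac{\varepsilon_k}{2}\B$, $k\in K$, and $\partial^0g_j(\ub)$, $j\in I(\ub)$. The convex hull $C$ of their union is compact. If $0\notin C$, there is a unit vector $w$ with $\langle\xi,w\rangle<0$ for all $\xi\in C$. Since $w\in\B$, \eqref{eq2.2} gives
\[
(F_k^c)^0(\ub;w)<-\frac{\varepsilon_k}{2},\qquad
(F_k^w)^0(\ub;w)<-\frac{\varepsilon_k}{2},\qquad
g_j^0(\ub;w)<0
\]
for all $k\in K$ and $j\in I(\ub)$. Hence, for all small $t>0$, we have $f(\ub+tw)+t(\varepsilon,\varepsilon)<f(\ub)$ and $g_j(\ub+tw)<0$ for $j\in I(\ub)$. The other constraints hold at $\ub+tw$ by continuity. By \eqref{eq2.1}, this contradicts the local quasi-minimality of $\ub$.

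Thus $0\in C$. Each of the above sets is convex, so \eqref{eq4.1} holds with nonnegative coefficients satisfying $\sum_k\lambda_k+\sum_{j\in I(\ub)}\mu_j=1$. By BCQ, $\sum_k\lambda_k>0$. Divide by this sum and set $\mu_j=0$ for $j\notin I(\ub)$.
\end{proof}

\begin{remark}\label{re4.1}
The case $\varepsilon=0$ gives \cite[Theorem 4.2]{ZLH}. The case $\varepsilon\ne0$ gives \cite[Corollary 4.1]{ZLH}, which has $\varepsilon_k$ in place of $\varepsilon_k/2$. The proof is the classical Fritz John separation argument. For multiplier rules with Lipschitz real-valued objectives, see \cite{Clarke,Minami}. For one interval-valued objective with convex data, objectives and constraints are likewise treated together in \cite[Theorem 4.4]{Tuyen}.
\end{remark}

The next result gives \cite[Theorem 4.1]{ZLH}, where the ball in \eqref{eq4.2} is stated with twice the radius.

\begin{theorem}\label{th4.2}
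Let $\varepsilon\in\R^m_+\setminus\{0\}$, $\ub\in M(F,S,\varepsilon)$ and $\delta>0$. If BCQ holds at every point of $\overline B(\ub,\delta)$, then there are $x_\delta\in\overline B(\ub,\delta)$ and multipliers $(\lambda,\mu)$ at $x_\delta$ such that
\begin{equation}\label{eq4.2}
0\in\sum_{k\in K}\lambda_k\partial^0F_k(x_\delta)+\sum_{j\in I(x_\delta)}\mu_j\partial^0g_j(x_\delta)+\frac{\max_k\varepsilon_k}{2\delta}\,\B.
\end{equation}
\end{theorem}
\begin{proof}
Let $\epsilon:=\max_k\varepsilon_k$. Then $\ub\in M(F,S,\epsilon\one)$ by \eqref{eq2.1}. Since $S$ is closed, Proposition \ref{p3.1} gives $x_\delta\in\overline B(\ub,\delta)\cap QM(F,S,\frac\epsilon\delta\one)$. Apply Theorem \ref{th4.1} at $x_\delta$.
\end{proof}

Finally, we obtain the approximate KKT conditions of \cite[Theorem 4.4]{ZLH} (for $\varepsilon=0$) and \cite[Corollary 4.2]{ZLH} (for $\varepsilon\neq0$). There BCQ is assumed on a whole neighbourhood of $\ub$.

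\begin{theorem}\label{th4.3}
Let $\varepsilon$ and $\ub$ be as in Theorem \ref{th4.1}. Let $\epsilon_i>0$ with $\epsilon_i\to0$, and let $x_i\in S$ with $x_i\to\ub$. Then there are a subsequence $\{z_i\}$ of $\{x_i\}$ and points $y_i\in S$ such that, for every $i$,
\begin{itemize}
\item[(i)] $\|z_i-y_i\|\le\sqrt{\epsilon_i}$;
\item[(ii)] there are $u_k^i\in\partial^0F_k(y_i)+\varepsilon_k\B$, $v_j^i\in\partial^0g_j(y_i)$ and multipliers $(\lambda^i,\mu^i)$ at $y_i$ with
\[
\Big\|\sum_{k\in K}\lambda_k^iu_k^i+\sum_{j\in J}\mu_j^iv_j^i\Big\|\le\sqrt{\epsilon_i},\qquad
\sum_{j\in J}\mu_j^ig_j(y_i)=0.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Choose the subsequence so that $\|z_i-\ub\|\le\sqrt{\epsilon_i}$, and take $y_i:=\ub$. By Theorem \ref{th4.1}, (ii) holds with the norm equal to zero.
\end{proof}

\begin{remark}
For $\varepsilon=0$, the proof in \cite{ZLH} also makes each $z_i$ locally weak $\epsilon_i\one$-minimal. To get this too, let $U$ be an open neighbourhood of $\ub$ such that $\ub$ is weak minimal on $S\cap U$. By continuity we can require in addition that $z_i\in U$ and $f(z_i)\le f(\ub)+\epsilon_i\one$. Then $f(u)+\epsilon_i\one<f(z_i)$ implies $f(u)<f(\ub)$, which is impossible for $u\in S\cap U$.
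\end{remark}

\section{An application to noncooperative games}\label{sec5}

Consider the game of \cite[Section 5]{ZLH}. Player $i\in\{1,\dots,l\}$ picks $u_i$ in $S^i:=\{u\in\R^n:g^i_j(u)\le0,\ \forall j\in J\}$ and incurs a loss $F^i(u_i,u_{-i})\in\mathcal I^m$, where $u_{-i}$ lists the strategies of the other players. For a profile $\ub$, write $\Phi^i:=F^i(\cdot,\ub_{-i})$. The profile is a weak $\varepsilon$-Nash equilibrium if $\ub_i\in M(\Phi^i,S^i,\varepsilon)$ for all $i$. It is a weak $\varepsilon$-quasi Nash equilibrium if $\ub_i\in QM(\Phi^i,S^i,\varepsilon)$ for all $i$. The following statement contains \cite[Theorems 5.1 and 5.2]{ZLH}.

\begin{theorem}\label{th5.1}
Let $\varepsilon\in\R^m_+\setminus\{0\}$ and $\delta>0$, and let all $\Phi^i_k$ and $g^i_j$ be locally Lipschitz on $\R^n$. For each player $i$, the following assertions hold with $(\Phi^i,g^i,\ub_i)$ in place of $(F,g,\ub)$ in \eqref{eq4.1} and \eqref{eq4.2}.
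\begin{itemize}
\item[(i)] If $\ub$ is a weak $\varepsilon$-Nash equilibrium and BCQ holds at all points of $S^i$ within distance $\delta$ of $\ub_i$, then one such point satisfies \eqref{eq4.2} for some multipliers.
\item[(ii)] If $\ub$ is a weak $\varepsilon$-quasi Nash equilibrium and BCQ holds at $\ub_i$, then \eqref{eq4.1} holds for some multipliers.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorems \ref{th4.2} and \ref{th4.1}, respectively, to $\Phi^i$ on $S^i$.
\end{proof}

\section{Conclusions}\label{sec6}

A strict improvement in the center-width order must decrease every width, and widths are nonnegative. One width therefore suffices to construct the approximate solutions of \cite{ZLH}. Their existence theorems reduce to the definition of an infimum and the Weierstrass theorem, and their variational principle reduces to the recursion \eqref{eq3.1}. One separation argument then yields their necessary optimality conditions. For other interval orders, such as the lower-upper order, the compared quantities need not be bounded below, so a lower bound would have to be assumed, as in \cite{Quan,Tuyen}.

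\end{document}
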